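\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{newalgorithm}[theorem]{Algorithm}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\newcommand{\eps}{\varepsilon}
\newcommand{\up}{\uparrow}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\Proof}{\noindent{\bf Proof} }
\newcommand{\Qed}{\hfill$\square$\medskip}

\title{\bf The Laws of Modular Control of Discrete-Event Systems
with Prefix-Closed Specifications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Komenda, Lin, and van Schuppen derive maximal permissiveness of modular
control from monotonicity, exchangeability, and distributivity. This paper
asks whether any principle is missing. We consider implications between
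inclusions of prefix-closed languages built from synchronous products,
inverse projections, and one synthesis operation. Together with the defining
properties of a supremal sublanguage, the three principles prove every such
implication that is true for all alphabets. These laws are the same for
controllability, for normality, and for their conjunction, and they can be
recognized in polynomial time. If the sharing of uncontrollable or
unobservable events is prescribed, the laws can differ. Recognizing them is
then EXPTIME-complete for normality, and decidable and EXPTIME-hard for
controllability. If natural projections onto three alphabets are admitted,
the problem is undecidable.
\end{abstract}

\section{Introduction}

Supervisors for a large discrete-event system (DES) are usually computed one
component at a time, and one wants to know that no permissiveness is lost in
this way. The available guarantees have a common shape: under some hypothesis
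on the components, the supremal sublanguage of a product is the product of
the local supremal sublanguages. For controllability, the hypothesis may be
that shared events are controllable \cite{WH}, or that the plants are
mutually controllable \cite{Lee}. For normality, it may be that shared events
are observable \cite{KM}, or that the plants are mutually normal \cite{KvS}.

Komenda, Lin, and van Schuppen \cite{KLS} gave a common explanation for
results of this kind. They state the mutual conditions with inverse
projections only, and use three algebraic properties of synthesis, called
monotonicity, exchangeability, and distributivity. Their work raises the
question whether this method is complete. Does every true theorem in their
algebraic language follow from the three properties? Does every theorem on
controllability have a counterpart for normality? Can a proposed theorem be
proved or refuted mechanically?

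These questions do not seem to have been studied. The known decidability
results concern a condition on one given plant. For instance, modified
observation consistency, which underlies \cite{KM}, has recently been shown
undecidable \cite{MKMJ}. Here the input is a proposed theorem, which must
hold for all plants and specifications.

In this paper all three questions are answered affirmatively, for
prefix-closed languages and for statements that are built from products,
inverse projections, and one synthesis operation and put no restriction on
the alphabets (Theorem~\ref{main}). As an application, the $m(m-1)$ one-sided
conditions in global mutual controllability or normality of $m$ plants can be
replaced by $m$ conditions along a cycle.

We then determine what happens beyond this class. Assumptions such as ``all
shared events are observable'' restrict the alphabets. For every prescribed
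pattern of sharing, the laws remain decidable, and each law of normality is a
law of controllability, but the converse can fail (Theorem~\ref{patterns}).
With natural projections onto three alphabets, the laws of finite-state
plants have no complete effective proof system (Theorem~\ref{undecidable}).
We also show that each of the two relatively observable synthesis operations
of \cite{KLS} violates one of the principles, and that the comparison theorem
stated there for $K$-observability is false.

Several techniques are borrowed. Closing a set of subterms under rules is the
classical method for word problems in lattices \cite{Cos}. The test in
Section 4 adapts the chase for database dependencies, whose full case is
known to be EXPTIME-complete \cite{CLM}. Encoding semigroups in three
dimensions goes back to the theory of cylindric algebras \cite{Mad}.
Neutralizing prefix closure by an end marker is a standard device, used for
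example in \cite{MKMJ}.

Section 2 fixes the notation and states the principles. Section 3 proves
their completeness. Sections 4, 5, and 6 treat prescribed shared events,
natural projections, and relative observability.

\section{Preliminary Results}

Let $A_1,\dots,A_m$ be finite alphabets with union $A$. For a nonempty
$I\subseteq\{1,\dots,m\}$, let $A_I=\bigcup_{i\in I}A_i$ and let
$P_I:A^*\to A_I^*$ be the natural projection. The sets $A_u$ of uncontrollable
and $A_o$ of observable events are common to all modules, and
$O:A^*\to A_o^*$ is the observation. A bar denotes prefix closure. All plants
and specifications are prefix-closed, and may be empty. The synchronous
product $\|$ of two languages is the intersection of their inverse
projections to the union of their alphabets.

Suppose that $x\in B^*$ and $y\in C^*$ have the same projection to
$(B\cap C)^*$. Merging them along their common events gives a string over
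$B\cup C$ that projects to both. We call it an {\em amalgam} of $x$ and $y$.

A language $M\subseteq L$ is {\em controllable} with respect to $L$ if
$MA_u\cap L\subseteq M$ \cite{RW}, and {\em normal} if
$O^{-1}O(M)\cap L\subseteq M$ \cite{LW}. We write $(K,L)^{\up c}$,
$(K,L)^{\up n}$, and $(K,L)^{\up cn}$ for the largest prefix-closed sublanguage
of $K\cap L$ that is controllable, normal, or both. The symbol $\up$ stands
for any one of these operations. To each of them we attach sets $D(w)$,
$w\in A^*$:
\begin{align*}
D^{c}(w)&=\overline{w}\,A_u^*, \qquad
D^{n}(w)=O^{-1}\big(\overline{O(w)}\big),\\
D^{cn}(w)&=O^{-1}\big(\overline{O(w)}\,(A_u\cap A_o)^*\big).
\end{align*}
Part (b) below is a pointwise form of the formulas of \cite{Brandt}.

\begin{lemma}\label{cones}
For each of the three operations:
\begin{enumerate}
\item[(a)] $D(w)$ is prefix-closed, contains $w$, and includes $D(v)$ for all
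$v\in D(w)$;
\item[(b)] $(K,L)^\up=\{w\in L: D(w)\cap L\subseteq K\}$;
\item[(c)] $P_I(D(w))=D(P_I(w))$, where the right side is formed over $A_I$.
\end{enumerate}
\end{lemma}
\Proof
Part (a) is immediate. For (b), we claim that a prefix-closed $M\subseteq L$
has the property in question if and only if $D(w)\cap L\subseteq M$ for all
$w\in M$. This is sufficient because $D(w)$ includes $wA_u$ in cases $c$ and
$cn$, and $O^{-1}O(w)$ in cases $n$ and $cn$. For necessity, let
$v\in D(w)\cap L$. In case $c$, $v$ extends a prefix of $w$ by uncontrollable
events. In case $n$, it has the observation of a prefix of $w$. In case $cn$,
a prefix of $v$ has the observation of a prefix of $w$, and each remaining
event is uncontrollable or unobservable. In all cases $v\in M$.

By (a), the right side of (b) is a prefix-closed sublanguage of $K\cap L$
that meets this criterion, and it includes every other such language.

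Part (c) is clear in case $c$. In the other cases it follows from
amalgamation: for $Y\subseteq A_o^*$, the set $P_I(O^{-1}(Y))$ consists of the
strings over $A_I$ whose observation is in $P_I(Y)$.
\Qed

\begin{proposition} (Principles) \label{principles}
Each of the three operations satisfies:
\begin{enumerate}
\item[(S)] $(K,L)^\up\subseteq K\cap L$, \ $(L,L)^\up=L$, \
$((K,L)^\up,L)^\up=(K,L)^\up$;
\item[(M)] $K\subseteq K'$ implies $(K,L)^\up\subseteq(K',L)^\up$;
\item[(E)] $(P_I^{-1}(K),P_I^{-1}(L))^\up=P_I^{-1}((K,L)^\up)$ for
$K,L\subseteq A_I^*$;
\item[(D)] $(K,L)^\up\cap M\subseteq(K\cap M,L\cap M)^\up$, with equality if
$(M,L)^\up=M$.
\end{enumerate}
\end{proposition}
\Proof
(S) and (M) hold by definition, and (E) follows from
Lemma~\ref{cones}(b),(c). The inclusion in (D) follows from (b). If
$(M,L)^\up=M$, then $D(w)\cap L=D(w)\cap L\cap M$ for every $w\in M$, which
gives equality.
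\Qed

Here (S) records that the result is a supremal sublanguage. The other three
are the monotonicity, exchangeability, and distributivity of \cite{KLS}. In
(D) we have made explicit that one inclusion needs no hypothesis, as the
proofs in \cite{KLS} show.

\section{Completeness of the Three Principles}

We first say what counts as a theorem of modular control.

\begin{definition} (Law)
Every {\em term} has a nonempty {\em scope} $I\subseteq\{1,\dots,m\}$ and
denotes a language over $A_I$. Terms are formed from variables of given
scopes by synchronous product, by inverse projection to a larger scope, and
by $(k,l)^\up$ for terms $k,l$ of equal scope. A {\em statement} consists of
finitely many hypotheses $s\subseteq t$ and a conclusion $s_0\subseteq t_0$,
each between terms of equal scope. It is a {\em law} of $\up$ if the
hypotheses imply the conclusion for all $A_1,\dots,A_m,A_u,A_o$ and all
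prefix-closed values of the variables.
\end{definition}

An equality is treated as two inclusions. The conditions
$MA_u\cap L\subseteq M$ and $O^{-1}O(M)\cap L\subseteq M$ are available as
hypotheses even if $M\not\subseteq L$. Indeed, each is equivalent to the
existence of $W$ with $L\subseteq W$ and $(M,W)^\up=M$; one takes $W=L\cup M$.
Thus the comparison theorems of \cite{KLS} under global mutual
controllability and normality are laws.

Apply the inverse projection to $A^*$ to both sides of every inclusion, and
move it down to the variables using (E). Writing $X$ for $P_I^{-1}(X)$, we
obtain an equivalent {\em flat} statement, which contains only $\cap$ and
$\up$. From now on statements are flat. The scope of a flat term $t$ is the
union of the scopes of its variables, and $[t]\subseteq A^*$ is its value. By
(E), if $t$ has scope $I$, then membership of $w$ in $[t]$ depends only on
$P_I(w)$.

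\begin{definition} (Derivability)
A statement is {\em derivable} if its flat conclusion follows from its flat
hypotheses, (S), (M), (D), and the associativity, commutativity, and
idempotence of $\cap$. Here $s\subseteq t$ means $s\cap t=s$.
\end{definition}

Write $M\lhd L$ for $(M,L)^\up=M$, and read it as ``$M$ is a closed loop of
$L$''.

\begin{lemma}\label{rules}
The following are derivable.
\begin{enumerate}
\item[(a)] If $M\lhd L$ and $M\subseteq K$, then $M\subseteq(K,L)^\up$.
\item[(b)] If $M\lhd L$, $M\subseteq L'$, and $M'\lhd L'$, then
$M\cap M'\lhd L$.
\end{enumerate}
\end{lemma}
\Proof
Part (a) is an instance of (M). For (b), the two parts of (D) give
\[
M\cap M'=(M',L')^\up\cap M\subseteq(M\cap M',M)^\up=(M\cap M',L)^\up\cap M .
\]
By (S), also $(M\cap M',L)^\up\subseteq M\cap M'$.
\Qed

Fix a statement and let $\Phi$ be the set of its subterms. Those of the form
$b=(k,l)^\up$ are called {\em synthesis terms}. For a set $T$ of synthesis
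terms, let $\mathcal C_T$ consist of the following clauses:
\begin{align*}
&s\to t && \text{for every hypothesis } s\subseteq t,\\
&s\cap t\to s,\quad s\cap t\to t,\quad s,t\to s\cap t
   && \text{for } s\cap t\in\Phi,\\
&b\to k,\quad b\to l && \text{for } b=(k,l)^\up\in\Phi,\\
&l\to b && \text{for } b=(k,l)^\up\in T.
\end{align*}
A family of sets indexed by $\Phi$ {\em satisfies} a clause if the
intersection of the sets on the left is included in the set on the right.
Under the hypotheses, the values of the terms satisfy the first three lines.
Let $\cl_T(s)$ be the least subset of $\Phi$ that contains $s$ and is closed
under $\mathcal C_T$.

\begin{newalgorithm} (Recognition of Laws) \label{alg}
\begin{enumerate}
\item Let $T=\emptyset$.
\item Let $R=\cl_T(s_0)$. If some $b=(k,l)^\up\in\Phi\setminus T$ with $l\in R$
belongs to $R$ or passes the test, add it to $T$ and repeat this step.
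\item Accept if $t_0\in R$, and reject otherwise.
\end{enumerate}
In this section, $b$ {\em passes the test} if $k\in\cl_T(l)$.
\end{newalgorithm}

The set $R$ collects terms that must contain any given string of $s_0$. At
termination, $T$ is exactly the set of synthesis terms in $R$. We then call
$b=(k,l)^\up$ {\em open} if $l\in R$ and $b\notin T$. Every open term fails the
test. The next lemma turns a rejecting run into a counterexample, whatever
test is used.

\begin{lemma}\label{counter}
Suppose that the algorithm rejects. Let $Z$ and $V_t$, $t\in\Phi$, be
prefix-closed languages such that
\begin{enumerate}
\item[(i)] $V_t\supsetneq Z$ for $t\in R$, and $V_t=Z$ for $t\notin R$;
\item[(ii)] $(V_k,V_l)^\up$ is $V_l$ if $V_l\subseteq V_k$, and is $Z$
otherwise;
\item[(iii)] the clauses of $\mathcal C_T$ with all premises in $R$ are
satisfied;
\item[(iv)] $V_l\not\subseteq V_k$ for every open $(k,l)^\up$.
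\end{enumerate}
If every variable $X$ has the value $V_X$, then the hypotheses hold and the
conclusion fails.
\end{lemma}
\Proof
By (i), the remaining clauses are satisfied too. We show $[t]=V_t$ by
induction on $t$. The clauses give $V_{s\cap t}=V_s\cap V_t$. Let
$b=(k,l)^\up$. If $b\in T$, they give $V_b=V_l\subseteq V_k$, so $[b]=V_b$ by
(ii). If $b\notin T$, then $V_b=Z$. In this case $V_l=Z$ or $b$ is open, and
either way $[b]=Z$ by (ii) and (iv). The hypotheses are among the clauses,
and $V_{s_0}\supsetneq Z=V_{t_0}$.
\Qed

\begin{theorem} (Completeness) \label{main}
For a statement with any number of modules, the following are equivalent:
\begin{enumerate}
\item it is derivable;
\item it is a law of all three operations $\up c$, $\up n$, $\up cn$;
\item it is a law of one of them;
\item Algorithm~\ref{alg} accepts it.
\end{enumerate}
Hence laws can be recognized in polynomial time. Any other statement has a
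counterexample with at most one event per synthesis term, in which every
language is empty or has a one-state generator.
\end{theorem}
\Proof
Proposition~\ref{principles} gives $1\Rightarrow2$, and $2\Rightarrow3$ is
trivial.

$4\Rightarrow1$. We show that $s_0\subseteq b$ is derivable from the
hypotheses for every $b\in T$. This implies the same for every $t\in R$,
because each clause is a derivable inclusion or has its conclusion in $T$.

Let $b=(k,l)^\up$ be added to $T$. If $b\in R$, there is nothing to prove.
Otherwise $l\in R$ and $k\in\cl_T(l)$. Follow a sequence of clauses that
produces $k$ from $l$. We maintain a term $M$ such that $s_0\subseteq M\lhd l$
and $M$ is included in all terms produced so far. Initially $M=l$. A clause
from the first three lines requires no change. At a clause $l'\to b'$ with
$b'\in T$, we have $M\subseteq l'$, $b'\lhd l'$, and $s_0\subseteq b'$. By
Lemma~\ref{rules}(b), we can replace $M$ by $M\cap b'$. At the end
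$M\subseteq k$, and Lemma~\ref{rules}(a) gives $s_0\subseteq M\subseteq b$.

$3\Rightarrow4$. Suppose that the algorithm rejects. Let $H$ contain an event
$a_b$ for each open $b$. Let $A_1=\dots=A_m=H$, with all events
uncontrollable and unobservable. Put
\begin{equation}\label{Ht}
H_t=\{a_b: b=(k,l)^\up \text{ is open and } t\in\cl_T(l)\}.
\end{equation}
We apply Lemma~\ref{counter} with $Z=\emptyset$ and $V_t=H_t^*$ for $t\in R$.
For all three operations $D(w)=H^*$, which gives (ii). Condition (iii) holds
because each $\cl_T(l)$ is closed under the clauses. An open $b=(k,l)^\up$
fails the test, so $a_b\in V_l\setminus V_k$, which gives (iv).

Finally, there are at most $|\Phi|+1$ rounds, each computing at most
$|\Phi|+1$ closures.
\Qed

Empty languages are not essential here. With a new shared event $a$ that is
controllable and observable, one can use $\{\eps\}\cup aV_t$ in place of $V_t$
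and $Z=\{\eps\}$.

As an application, we determine which parts of the mutual conditions are
needed. Say that {\em condition $(i,j)$} holds if
$P_i^{-1}(L_i)\cap P_j^{-1}(L_j)\lhd P_i^{-1}(L_i)$. Global mutual
controllability or normality implies it for all $i\ne j$.

\begin{corollary} (Comparison)
Let $E$ be a directed graph on $\{1,\dots,m\}$. The conditions $(i,j)\in E$
imply
\[
(\|_i K_i,\|_i L_i)^\up=\|_i\,(K_i,L_i)^\up
\]
for all alphabets and all prefix-closed $K_i\subseteq L_i\subseteq A_i^*$ if
and only if $E$ is strongly connected.
\end{corollary}
\Proof
The inclusion $\supseteq$ always holds, by (E) and Lemma~\ref{cones}(b). In
flat notation, let $K=\bigcap K_j$ and $L=\bigcap L_j$. Take the hypotheses
$L_i\cap L_j\subseteq(L_i\cap L_j,L_i)^\up$ for $(i,j)\in E$, and the
conclusion $(K,L)^\up\subseteq(K_h,L_h)^\up$. The term $(K,L)^\up$ and the
synthesis terms of the hypotheses belong to $R$, so they enter $T$. Then
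$\cl_T(L_h)$ contains $L_j$ for each $j$ reachable from $h$. If $E$ is
strongly connected, it contains $L$, hence $(K,L)^\up$, hence $K_h$. The
algorithm accepts.

Suppose that some vertex is not reachable from $h$. Use one shared event $u$,
uncontrollable and unobservable. Let $L_j=u^*$ if $j$ is reachable from $h$,
let $L_j=\{\eps\}$ otherwise, and let all $K_j=\{\eps\}$. The conditions hold,
$(K,L)^\up=\{\eps\}$, and $(K_h,L_h)^\up=\emptyset$.
\Qed

The agreement between the operations does not survive the addition of unions.

\begin{example}\rm
If $K\cap K'$ is controllable with respect to $K\cup K'$, then so is $K$.
Indeed, if $w\in K$, $u\in A_u$, and $wu\in K'$, then $w\in K\cap K'$, so
$wu\in K$. The same assertion for normality fails for $K=\{\eps,u,a\}$,
$K'=\{\eps,u,ua\}$, and $A_o=\{a\}$.
\end{example}

\section{Laws for Prescribed Shared Events}

The counterexamples above share uncontrollable and unobservable events among
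all modules. We now allow assumptions that exclude this.

\begin{definition} (Pattern)
The {\em type} of an event $a$ is $\{i:a\in A_i\}$. A {\em pattern} $\Theta$ is
a nonempty list of nonempty subsets of $\{1,\dots,m\}$. A statement is a
{\em $\Theta$-law} of $\up c$ if it is true whenever all uncontrollable events
have types in $\Theta$. It is a {\em $\Theta$-law} of $\up n$ if it is true
whenever all unobservable events have types in $\Theta$.
\end{definition}

The pattern $\Theta_0$ of all singletons says that shared events are
controllable, respectively observable. For a term $t$, let $\Theta_t$ be the
set of types in $\Theta$ that meet the scope of $t$.

Only the test in Algorithm~\ref{alg} has to change. Fix $T$, $R$, and
$b=(k,l)^\up$ with $l\in R$. Given $e\in\{0,1\}$ and $N\ge1$, let $F_t$,
$t\in\Phi$, be the least subsets of $\{0,\dots,N\}^\Theta$ such that
\begin{enumerate}
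\item[(F1)] $(0,\dots,0)\in F_t$ for all $t\in R$;
\item[(F2)] $x\in F_l$ whenever $\max_\tau x_\tau-\min_\tau x_\tau\le e$;
\item[(F3)] the clauses of $\mathcal C_T$ are satisfied;
\item[(F4)] if $x\in F_t$ and $y$ agrees with $x$ on $\Theta_t$, then
$y\in F_t$.
\end{enumerate}
Call $b$ {\em $(e,N)$-forced} if $(N,\dots,N)\in F_k$. The {\em normality
test} asks whether $b$ is $(0,1)$-forced. The {\em controllability test} asks
whether $b$ is $(1,N)$-forced for every $N$.

\begin{proposition}\label{tests}
With the normality test, Algorithm~\ref{alg} accepts exactly the
$\Theta$-laws of $\up n$. With the controllability test, it accepts exactly
the $\Theta$-laws of $\up c$. Rejected statements have regular
counterexamples.
\end{proposition}
\Proof
{\em Accepted statements.} Take a system that obeys $\Theta$ and the
hypotheses, and let $w\in[s_0]$. We show by induction that $w\in[b']$ for all
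$b'\in T$. As before, this implies $w\in[t]$ for all $t\in R$. It also implies
that the sets $[t]\cap D(w)$ satisfy $\mathcal C_T$. Indeed, if
$b'=(k',l')^\up\in T$ and $v\in D(w)\cap[l']$, then
$D(v)\cap[l']\subseteq D(w)\cap[l']\subseteq[k']$, so $v\in[b']$.

Let $b=(k,l)^\up$ pass the test. Since $w\in[l]$, it suffices to show that
every $v\in D(w)\cap[l]$ is in $[k]$. We construct $N$ and a map
$\mu:\{0,\dots,N\}^\Theta\to D(w)$ such that
\begin{itemize}
\item $\mu(0,\dots,0)$ is a prefix of $w$, and $\mu(N,\dots,N)=v$;
\item $\mu(x)\in[l]$ for the points $x$ in (F2);
\item $P_I(\mu(x))$ depends only on those $x_\tau$ for which $\tau$ meets $I$.
\end{itemize}
The sets $\mu^{-1}([t])$ then satisfy (F1)--(F4). Hence they include the sets
$F_t$, and $v\in[k]$.

For normality, let $N=1$ and choose a prefix $w'$ of $w$ with $O(w')=O(v)$.
Write $w'=p_0o_1p_1\cdots o_rp_r$ and $v=q_0o_1q_1\cdots o_rq_r$, where the
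$o_j$ are the observable events. To obtain $\mu(x)$ from
$p_0q_0o_1p_1q_1\cdots o_rp_rq_r$, erase the unobservable events of type
$\tau$ from all $q_j$ if $x_\tau=0$, and from all $p_j$ if $x_\tau=1$. The two
points in (F2) are mapped to $w'$ and $v$, both of which are in $[l]$.

For controllability, write $v=w'a_1\cdots a_r$ with $w'$ a prefix of $w$ and
all $a_j\in A_u$. Let $N=\max(r,1)$. To obtain $\mu(x)$ from $v$, erase each
$a_j$ whose type $\tau$ has $x_\tau<j$. If all coordinates of $x$ lie in
$\{j-1,j\}$, then $\mu(x)$ is a prefix of $v$, and so it is in $[l]$.

{\em Rejected statements.} For each open $b$, fix $N_b$ at which the test
fails, and let $F^b_t$ be the corresponding sets. Let $H$ contain an event
$a_{b,\tau}$ of type $\tau$ for each open $b$ and each $\tau\in\Theta$. For
$v\in H^*$, let $x^b(v)$ be the vector of the numbers of occurrences of the
events $a_{b,\tau}$ in $v$, each truncated at $N_b$. Call $v$ {\em $t$-good}
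if $x^b(v)\in F^b_t$ for all open $b$.

The sets of $t$-good strings are regular, satisfy $\mathcal C_T$, and contain
$\eps$ for $t\in R$. By (F4), being $t$-good depends only on the projection to
the scope of $t$. For an open $b=(k,l)^\up$, the string
$(\prod_\tau a_{b,\tau})^{N_b}$ is $l$-good and not $k$-good. If $e=1$, all its
prefixes are $l$-good as well.

For controllability, let $A=A_u=H$ and $Z=\emptyset$. For $t\in R$, let $V_t$
consist of the strings all of whose prefixes are $t$-good. Here $D(w)=A^*$ for
all $w$.

For normality, add an event $\#$ to all alphabets and let $A_o=\{\#\}$. Put
$Z=H^*$ and, for $t\in R$,
\[
V_t=H^*\cup\{v\#v' : v,v'\in H^*,\ v\text{ is $t$-good}\}.
\]
Here $D(w)=H^*$ for $w\in H^*$, and $D(w)$ includes every $V_t$ for all other
$w$.

In both cases $V_X$ is the inverse projection of a language over the scope
of $X$, and the conditions of Lemma~\ref{counter} hold.
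\Qed

\begin{example}\rm
Take $m=2$, the pattern $\Theta_0$, no hypotheses, and the conclusion
$(K_1\cap K_2,L_1\cap L_2)^\up\subseteq(K_1,L_1)^\up$. The left side enters
$T$. In the normality test for the right side, $(1,1)\in F_{L_1}$ and
$(0,0)\in F_{L_2}$. By (F4), $(1,0)$ lies in both sets. By (F3) it lies in
$F_{K_1}$, and by (F4) so does $(1,1)$. This recovers the prefix-closed case
of the theorem of \cite{KM} on observable shared events, for two modules.
\end{example}

The controllability test involves infinitely many $N$. To decide it we use
the following consequence of the decidability of cost monadic logic on finite
trees, due to Colcombet and L\"oding \cite{CL}. {\em Given a regular set of
finite ranked trees and a monadic second-order formula $\varphi(Y)$, it is
decidable whether there is an $n$ such that every tree of the set has a set
$Y$ of at most $n$ nodes that satisfies $\varphi$.}

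\begin{proposition}\label{distance}
The controllability test is decidable. A term that passes the normality test
also passes the controllability test.
\end{proposition}
\Proof
A {\em proof tree} is a finite tree labeled by terms, with root label $k$.
Each leaf is marked as a {\em zero leaf}, with label in $R$, or as a {\em seed
leaf}, with label $l$. Each inner node carries the conclusion of a clause of
$\mathcal C_T$, and its children carry the premises. Proof trees form a
regular set.

Unfolding (F1)--(F4), we see that $b$ is $(e,N)$-forced if and only if the
nodes $\nu$ of some proof tree can be given points
$x^\nu\in\{0,\dots,N\}^\Theta$ as follows. Zero leaves get the zero vector.
Seed leaves get points as in (F2). A node with label $t$ agrees with its
parent on $\Theta_t$. The root has the value $N$ on $\Theta_k$.

Associate with a proof tree an undirected graph on the pairs $(\nu,\tau)$,
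$\tau\in\Theta$. If $\nu$ has label $t$ and parent $\nu'$, join $(\nu,\tau)$ to
$(\nu',\tau)$ by an edge of length $0$ for each $\tau\in\Theta_t$. At each seed
leaf $\nu$, join any two vertices $(\nu,\tau)$ by an edge of length $1$. The
{\em sources} are the vertices at the root with $\tau\in\Theta_k$, and the
{\em sinks} are the vertices at zero leaves. Let
$\delta\in\mathbb N\cup\{\infty\}$ be the distance between sources and sinks.
Then
\begin{align*}
b\text{ is $(0,1)$-forced}&\iff\text{some proof tree has }\delta=\infty,\\
b\text{ is $(1,N)$-forced}&\iff\text{some proof tree has }\delta\ge N.
\end{align*}
For the forward implications, note that $x^\nu_\tau$ changes along a path by
at most $e$ times its length. For the first converse, assign $0$ to the
vertices connected to a sink and $1$ to the others. For the second, assign to
each vertex its distance from the sinks, truncated at $N$.

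Thus the controllability test asks whether $\delta$ is unbounded over all
proof trees, and the normality test asks whether it attains $\infty$. This
proves the second assertion.

Let $\varphi(Y)$ say that a source is connected to a sink by edges of length
$0$ and edges at seed leaves in $Y$. This is a monadic second-order property,
since a set of vertices is a $\Theta$-tuple of sets of nodes. The edges at one
seed leaf form a clique, so a connecting path needs at most one of them.
Hence $\delta$ is the least size of a set satisfying $\varphi$, and its
boundedness is decidable by \cite{CL}.
\Qed

\begin{theorem} (Prescribed Shared Events) \label{patterns}
Let a statement and a pattern $\Theta$ be given.
\begin{enumerate}
\item Every $\Theta$-law of $\up n$ is a $\Theta$-law of $\up c$. The converse
fails for $m=2$ and $\Theta=\Theta_0$.
\item Recognizing $\Theta$-laws of $\up n$ is EXPTIME-complete. For fixed $m$
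it takes polynomial time.
\item Recognizing $\Theta$-laws of $\up c$ is decidable and EXPTIME-hard.
\end{enumerate}
Both lower bounds hold for $\Theta=\Theta_0$, with $m$ part of the input.
\end{theorem}
\Proof
By Proposition~\ref{distance}, a run with the normality test can be continued
to a run with the controllability test. The set $R$ only grows, so the first
assertion follows from Proposition~\ref{tests}.

For the converse, let $X,Y,L$ have scopes $\{1\},\{2\},\{1,2\}$, and consider
\[
L\cap X=L\cap Y\quad\Longrightarrow\quad L\cap X\subseteq(X,L)^\up .
\]
A private uncontrollable event leaves membership in $X$ or in $Y$ unchanged,
so this is a $\Theta_0$-law of $\up c$. It fails for $\up n$ with
$A_i=\{u_i,\#\}$, $A_o=\{\#\}$, $L=\overline{\{\#,u_1u_2\#\}}$, and the local
languages $X=u_1^*\cup\{\#\}$ and $Y=u_2^*\cup\{\#\}$. Indeed, both sides of the
hypothesis equal $L\setminus\{u_1u_2\#\}$, which is not normal.

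The normality test computes a closure on $|\Phi|\,2^{|\Theta|}$ pairs, and
there are fewer than $2^m$ types. With Propositions~\ref{tests} and
\ref{distance}, this gives the upper bounds.

For the lower bounds, take an alternating Turing machine with a binary tape
of $d$ cells, $d$ given in unary. It starts in state $q_0$ on cell $1$ of the
tape $1^d$, and each non-accepting configuration has two moves, possibly
equal. Acceptance is EXPTIME-hard \cite{CKS}. A move
$\alpha=(\beta',q',j')$ writes $\beta'$ and passes to state $q'$ and cell $j'$.

Use modules $0,\dots,d$ and the pattern $\Theta_0$. For $1\le j\le d$, the
variable $B_j^0$ has scope $\{j\}$, the variable $B_j^1$ has scope $\{0,j\}$,
and $W_{j,\alpha}$ has scope $\{0,\dots,d\}\setminus\{j\}$. The variables $L$
and $Q_{q,j}$ have full scope. Take the hypotheses
\[
L\subseteq B_j^1,\qquad
Q_{q',j'}\cap B_j^{\beta'}\subseteq W_{j,\alpha}
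\quad\text{for }\alpha=(\beta',q',j').
\]
For each state $q$, cell $j$, and scanned symbol $\beta$, with moves
$\alpha_1,\alpha_2$, add
\begin{align*}
B_j^\beta&\subseteq Q_{q,j} &&\text{if $q$ is accepting},\\
B_j^\beta\cap W_{j,\alpha_i}&\subseteq Q_{q,j}\quad(i=1,2)
  &&\text{if $q$ is existential},\\
B_j^\beta\cap W_{j,\alpha_1}\cap W_{j,\alpha_2}&\subseteq Q_{q,j}
  &&\text{if $q$ is universal}.
\end{align*}
The conclusion says that the intersection of all variables is included in
$b=(Q_{q_0,1},L)^\up$. Initially $R=\Phi\setminus\{b\}$, so the algorithm
accepts if and only if $b$ passes the test.

Let $(e,N)$ be $(0,1)$ or $(1,2)$. Consider the points with $x_0=N$, and read
such a point as the tape that has $1$ in cell $j$ exactly when $x_j>0$. In the
least solution of (F1)--(F4) we have $F_{s\cap t}=F_s\cap F_t$, and $F_L$
consists of the points in (F2). Since $N-e=1$, a point with $x_0=N$ belongs to
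$F_{B_j^\beta}$ exactly when its cell $j$ holds $\beta$.

The scopes of $Q_{q,j}$ and $W_{j,\alpha}$ contain $0$, so (F1) and (F4) bring
them nothing from points with $x_0\ne N$. On the points with $x_0=N$, their
rules are the inductive definition of acceptance: $Q_{q,j}$ holds if the
configuration is accepted, and $W_{j,\alpha}$ holds if its successor under
$\alpha$ is accepted. Thus $b$ is $(e,N)$-forced if and only if the machine
accepts. If it accepts, $b$ passes both tests, by
Proposition~\ref{distance}. Otherwise $b$ fails both.
\Qed

\section{Laws with Natural Projections}

Coordinators and observers are defined by natural projections, which we have
not allowed in terms. We now show that some such restriction is necessary.

We use the following theorem of Gurevich \cite{Gur}. Consider finite semigroup
presentations with two words $f,g$. {\em No decidable set contains all
instances in which $f=g$ follows from the relations, and no instance in which
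a finite semigroup satisfies the relations with $f\ne g$.} By introducing
generators for subwords and identifying equal generators, we may assume that
$f$ and $g$ are generators and that each relation has the form $ab=c$ with
generators $a,b,c$.

\begin{theorem} (Undecidability) \label{undecidable}
Let $m=3$ and allow $P_1,P_2,P_3$ in terms. Even for statements without
$\up$, it is undecidable whether a statement is a law. The statements true for
all regular prefix-closed languages are not recursively enumerable.
\end{theorem}
\Proof
Take an instance as above. Add a generator $1$ and the relations $1a=a$ and
$a1=a$ for all generators $a$, including $1$. Write $\pi_i=P_i^{-1}P_i$, and
let $(p,q,r)$ range over the orderings of $1,2,3$. Take a variable $X^a_{pq}$
of scope $\{r\}$ for each generator $a$, and a variable $U$ of scope $\{2\}$.
In flat notation, the hypotheses are
\[
X^c_{pr}=\pi_q(X^a_{pq}\cap X^b_{qr})\qquad\text{for every relation }ab=c,
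\]
and the conclusion is
\[
X^f_{12}\cap U\subseteq\pi_1\pi_3(X^g_{12}\cap U).
\]

Suppose that $f=g$ follows from the relations, and take any system satisfying
the hypotheses. Form a graph whose vertices of color $p$ are copies of the
strings over $A_q\cap A_r$. Each string of $X^a_{pq}$ gives an edge labeled
$a$ from its projection of color $p$ to its projection of color $q$. For a
relation $ab=c$, the hypotheses allow two operations that preserve endpoints.
An edge $c$ can be {\em split} into a path $ab$ through a vertex of the third
color. A path $ab$ whose three vertices have different colors can be
{\em merged} into an edge $c$, by amalgamating its two witnesses over $A_r$
and $A_p$.

Consequently, every path $ab$ can be replaced by a path $c$ or $1c$. Indeed,
if its endpoints have the same color, split $a$ into $1a$ and merge the last
two edges. In particular, $a1$ can be replaced by $a$ or $1a$. It follows that
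a path $a1^jb$ can be replaced by a path $1^ic$. Hence every derivation from
the relations can be followed on paths, up to occurrences of $1$.

Let there be an edge $f$ from $x$ of color $1$ to $y$ of color $2$. We obtain
a path from $x$ to $y$ with label in $1^*g1^*$; take a shortest one. It admits
no merge, so its colors alternate between $1$ and $2$. If it had three or more
edges, splitting the first edge $a$ into $1a$ and merging twice from the new
vertex would shorten it. So there is an edge $g$ from $x$ to $y$.

Now let $s\in X^f_{12}\cap U$. We have shown that some $s'\in X^g_{12}$ has the
same projections as $s$ to $A_2\cap A_3$ and to $A_1\cap A_3$. An amalgam of
$P_3(s')$ and $P_2(s)$ lies in $X^g_{12}\cap U$. Hence an amalgam of $P_3(s')$
and $P_1(s)$ lies in $\pi_3(X^g_{12}\cap U)$, and the conclusion follows.

Suppose instead that a finite semigroup satisfies the original relations with
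$f\ne g$. Adjoin an identity to obtain a monoid $S$. Let
$H=\{1,2,3\}\times S$, put $(p,\sigma)$ in the two alphabets other than $A_p$,
and put $\#$ in all three. For $v\in H^*$, define $\sigma(v)\in S^3$ as follows:
$\sigma_p(v)$ is the second component of the first event $(p,\cdot)$ in $v$,
or $1$ if there is none. For $Q\subseteq S^3$, the language
\[
V(Q)=H^*\cup\{v\#v':v,v'\in H^*,\ \sigma(v)\in Q\}
\]
is regular and prefix-closed. The map $V$ is injective and preserves
intersections, and $\pi_p$ corresponds to making coordinate $p$ arbitrary. Let
$X^a_{pq}=V(\{\sigma:\sigma_q=\sigma_pa\})$ and $U=V(\{\sigma:\sigma_1=1\})$.
These languages have the required scopes and satisfy the hypotheses. The
conclusion says that $\sigma_1=1$ and $\sigma_2=f$ imply $\sigma_2=g$, which is
false.

By \cite{Gur}, truth for all languages and truth for all regular languages
are both undecidable. Regular counterexamples can be enumerated and checked,
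so the statements that have none are not recursively enumerable.
\Qed

In the counterexample $A_3\subseteq A_1\cup A_2$, so $A_3$ can be read as
$A_o$. The theorem therefore also applies to two modules, if languages over
$A_o$ and the projections $P_1$, $P_2$, $O$ are admitted.

\section{Supremal Relatively Observable Sublanguages}

A language $M$ is {\em $C$-observable} with respect to $L$ if $wa\in M$,
$w'\in C$, $w'a\in L$, and $O(w)=O(w')$ imply $w'a\in M$, for all $a\in A$
\cite{CZW}. As in \cite{KLS}, let $(K,L)^{\up r}$ and $(K,L)^{\up R}$ be the
supremal such sublanguages of $K\cap L$ for $C=K$ and $C=L$, respectively.
Both operations are said there to be monotone and exchangeable. The following
examples show that each fails one of these properties.

\begin{example}\rm
Let $A_1=\{u,a\}$, $A_2=\{u,a,b\}$, $A_o=\{a,b\}$, and
\begin{align*}
L_1&=\{\eps,u,a,ua\}, & L_2&=P_1^{-1}(L_1),\\
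K_1&=\{\eps,u,a\}, & K_2&=\{\eps,a,b,bu\}.
\end{align*}
Then $(K_1,L_1)^{\up r}=\{\eps,u\}$, because $a$ would force $ua$. However,
$(\{\eps,a\},L_1)^{\up r}=\{\eps,a\}$. So $\up r$ is not monotone.

Moreover, $K=K_1\|K_2$ equals $K_2$, $K_i=P_i(K)$, and $L=L_1\|L_2$ equals
$L_2$. The only distinct strings of $K$ with equal observations are $b$ and
$bu$, and $buu\notin L$. Hence $(K,L)^{\up r}=K$. This language contains $a$,
whereas $(K_1,L_1)^{\up r}\|(K_2,L_2)^{\up r}$ does not. The plants have equal
inverse projections, so they are globally mutually $K$-observable. Thus the
comparison theorem for $\up r$ in \cite[Section 6]{KLS} does not hold as
stated.
\end{example}

\begin{example}\rm
Let $A_1=\{u\}$, $A=\{u,b\}$, $A_o=\{b\}$, $L_1=\{\eps,u\}$, and
$K_1=\{\eps\}$. Then $P_1^{-1}((K_1,L_1)^{\up R})=b^*$. However,
$(P_1^{-1}(K_1),P_1^{-1}(L_1))^{\up R}=\{\eps\}$, because $b$ would force $ub$.
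So $\up R$ is not exchangeable. This does not contradict the comparison
theorem for $\up R$ in \cite{KLS}, which needs only the other inclusion.
\end{example}

Over a single alphabet exchangeability plays no role, and completeness is
restored.

\begin{proposition} (Completeness for $\up R$)
For $m=1$, a statement is a law of $\up R$ if and only if it is derivable.
\end{proposition}
\Proof
(S) and (M) hold because $L$-observability is preserved under unions and does
not depend on $K$. Both parts of (D) are established in the proof of
distributivity of $\up R$ in \cite[Section 6]{KLS}.

If the statement is not derivable, Algorithm~\ref{alg} rejects it with the
test of Section 3. Take $H$ and $H_t$ as in (\ref{Ht}), and add one event
$\#$, the only observable one. Put $Z=H^*$ and $V_t=H^*\cup H_t^*\#$ for
$t\in R$. The language $H^*$ is $V_l$-observable with respect to $V_l$. A
$V_l$-observable sublanguage that contains one string ending in $\#$ contains
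all such strings of $V_l$. This gives (ii) in Lemma~\ref{counter}, and the
other conditions hold as in Theorem~\ref{main}.
\Qed

\section{Concluding remarks}

For prefix-closed languages and unrestricted alphabets, the principles of
\cite{KLS} account for every law that links products and inverse projections
with one of the operations $\up c$, $\up n$, $\up cn$. Unions and prescribed
shared events each separate controllability from normality, and three natural
projections make the laws undecidable.

The exact complexity of the $\Theta$-laws of controllability remains open, as
does decidability with only two natural projections. It would also be
interesting to admit marked languages, and hypotheses that refer to a subset
of the uncontrollable events, such as mutual controllability in the original
form of \cite{Lee}.

\end{document}
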